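# The Price of Transfer for Soft State Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

Does a state abstraction that fits its training tasks also fit a new one? Asadi, Abel and Littman (2020) bound the policy error of a learned abstraction, but only on the task used to train it. We extend their theorem to unseen tasks, with no assumption of realizability or task diversity. Given $K$ training tasks, the extension costs one additive term. This term depends on the abstractions only through the mutual information $I$ between ground and abstract states. For a fixed action set and state distribution, it is $O(1/\ln(K/I))$, and the resulting task complexity $e^{\Theta(1/\epsilon)}I$ is sharp. If the abstraction is hard or the experts are deterministic, the term falls to $O(\sqrt{I/K})$, and to $O(I/K)$ when the training tasks are fitted exactly. These rates are also sharp.

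## 1. Introduction

An abstraction is learned in order to be reused. Asadi et al. (2020) train a softmax map $\phi$ from continuous states to $m$ abstract states, and then hand it to a tabular learner facing a new task. Their theorem bounds the $\ell_1$ distance between the abstract policy and the expert by the training error, the Rademacher complexity of the class $\Phi$, and a confidence term. Call this bound $\mathcal E$. It does not cover the new task.

General learning-to-learn bounds do cover new tasks, but they require either a number of tasks that grows with the complexity of $\Phi$ or a diversity condition. We show that neither is needed when the tasks visit overlapping states. With a common state distribution and a fixed action set, the expected error on an unseen task is at most $\mathcal E$ plus the following term.

| Setting | Additional term | Tasks needed to make it $\epsilon$ |
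|---|---|---|
| Soft abstraction, stochastic experts | $1/\ln(K/I)$ | $e^{\Theta(1/\epsilon)}I$ |
| Hard abstraction or deterministic experts | $\sqrt{\mathcal EI/K}+I/K$ | $\Theta\big((\mathcal E+\epsilon)I/\epsilon^2\big)$ |

The table suppresses constants and confidence terms, and its last column is for large $I$. We always have $I\le\ln m$, but $I$ can stay bounded as $m$ grows.

The first row is the generality of the original theorem and is our main result. For the upper bound, we compute the best abstract policy in $O(1/\epsilon)$ rounds of message passing and show that each round amplifies overfitting by a bounded factor. For the lower bound, we build a soft abstraction that executes a branching program and thereby memorizes its training tasks.

## 2. Background

There are $A\ge2$ actions. A task $t$ has an expert policy $\pi_t$ and a state distribution $\mu_t$, and tasks are drawn independently from an unknown distribution. We assume that some distribution $P$ satisfies, for all $t$,
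$$b_t:=d\mu_t/dP\le B,\qquad \int|b_t-1|\,dP\le\chi\le2 .$$
A common state distribution corresponds to $B=1$ and $\chi=0$. We write $\rho(f)=\int f\,d\rho$ and $\mathrm{KL}(\rho)=\mathrm{KL}(\rho\|P)$. Unmarked norms are Euclidean, and $C$ denotes an absolute constant that may change between occurrences.

An abstraction assigns to each state a distribution $\phi(\cdot|s)$ on $m$ abstract states. It is *hard* if these are point masses. An abstract policy $W$ assigns an action distribution $W(c)$ to each abstract state, and induces the policy $\phi W(s)=\sum_c\phi(c|s)W(c)$. Define
$$\mathrm{err}_t(\phi,W)=\mathbb E_{s\sim\mu_t}\|\pi_t(s)-\phi W(s)\|_1,\qquad L_t(\phi)=\min_W\mathrm{err}_t(\phi,W).$$
Our target is the error on an unseen task, $L(\phi)=\mathbb E_tL_t(\phi)$. Its average over training tasks $t_1,\dots,t_K$ is $\hat L(\phi)$.

When $s\sim P$ and $c\sim\phi(\cdot|s)$, let $p_c$ be the probability of $c$ and let $\rho_c$ be the law of $s$ given $c$. Put $\rho_c=P$ if $p_c=0$. The mutual information of $s$ and $c$ is $\sum_cp_c\mathrm{KL}(\rho_c)$, and $I$ denotes its supremum over $\Phi$.

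All maps are measurable and $\Phi$ is countable. By monotone limits, it suffices to prove the upper bounds for finite $\Phi$. We use the following standard facts, in which the $\sigma$'s are independent uniform signs.

* **(F1)** For a class of $[0,2]$-valued functions and $n$ i.i.d. samples, with probability at least $1-\delta$, every mean exceeds its empirical mean by at most $\frac2n\mathbb E\sup_f\sum_j\sigma_jf(x_j)+\sqrt{2\ln(1/\delta)/n}$. The signs may be replaced by standard Gaussians at the cost of a factor 2 (see Mohri et al., 2018; Ledoux and Talagrand, 1991).
* **(F2)** If each $h_j$ is $\Lambda$-Lipschitz, then $\mathbb E\sup_f\sum_j\sigma_jh_j(f(x_j))\le\sqrt2\Lambda\,\mathbb E\sup_f\sum_{j,i}\sigma_{ji}f(x_j)_i$ (Maurer, 2016, Corollary 4).
* **(F3)** If Gaussian vectors $G,G'$ have equal means and $\mathrm{Var}(G_i-G_j)\le\mathrm{Var}(G'_i-G'_j)$ for all $i,j$, then $\mathbb E\max_iG_i\le\mathbb E\max_iG'_i$ (Vitale, 2000).
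* **(F4)** A $\Lambda$-Lipschitz function $Z$ of a standard Gaussian vector satisfies $\ln\mathbb Ee^{\lambda Z}\le\lambda\mathbb EZ+\lambda^2\Lambda^2/2$ (Boucheron et al., 2013).
* **(F5)** $\rho(f)-\mathrm{KL}(\rho)\le\ln P(e^f)$ (the Donsker–Varadhan inequality; see Boucheron et al., 2013).

## 3. Related Work

Baxter (2000) introduced the model of randomly drawn tasks. Maurer et al. (2016) bound the error of a learned representation on a new task, and Arora et al. (2020) carry their analysis over to imitation learning. For finite classes, these results ask for on the order of $\ln|\Phi|/\epsilon^2$ tasks, however many demonstrations each task supplies. The task bounds of Aliakbarpour et al. (2024) also depend on the class. These works need no overlap assumption, and their bounds can be smaller than ours when $\Phi$ is small. Tripuraneni et al. (2020) and Chan et al. (2023) charge the complexity of $\Phi$ to the pooled demonstrations, as we do, but assume task diversity.

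The closest antecedent of a class-independent bound is Krupka and Tishby (2008), who show that hard clusterings generalize from observed to unobserved features. Their features play the role of our tasks, and a logarithmic dependence on the number of clusters already appears in their analysis of $k$-means. Their criteria are sums over clusters. Our $L_t$ is a weighted Le Cam deficiency (see van Rooyen and Williamson, 2014), which has no such decomposition for soft abstractions and stochastic experts.

Several of our tools are adapted from other work. The solver in Lemma 3 is a preconditioned form of the method of Chambolle and Pock (2011, 2016), and Sherman (2017) obtained this type of iteration count for box–simplex games. Lemma 4 combines the layer-by-layer analysis of networks (Bartlett and Mendelson, 2002) with PAC-Bayesian change of measure (McAllester, 1999). Lemma 5 adapts the contraction argument of Ledoux and Talagrand (1991). The program in Section 6.1 follows the catalytic branching programs of Potechin (2017) and Cook and Mertz (2022, 2024).

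## 4. Algorithm

We keep the training procedure of Asadi et al. and use only the training error it attains. Given the $K$ tasks, draw $n$ independent pairs $(k_j,s_j)$, with $k_j$ uniform on $[K]$ and $s_j\sim\mu_{t_{k_j}}$. Thus $n$ counts demonstrations across all tasks.

Let $\mathcal W$ be a family of tuples $(W_1,\dots,W_K)$ of fixed finite size, chosen before these pairs are drawn. The original algorithm fixes its abstract policies, so there $|\mathcal W|=1$. Fix $\Delta\ge0$. We say that $\phi\in\Phi$ *fits* if some tuple in $\mathcal W$ satisfies
$$\frac1n\sum_{j=1}^n\|\pi_{t_{k_j}}(s_j)-\phi W_{k_j}(s_j)\|_1\le\Delta. \tag{1}$$
The original hypothesis bounds the empirical mean of $\sqrt{2\,\mathrm{KL}}$ between the two policies by $\Delta$. It implies (1) by Pinsker's inequality.

Let
$$\mathrm{Rad}(\Phi)=\sup_{t_1,\dots,t_K}\mathbb E\sup_{\phi\in\Phi}\frac1n\sum_{j,c}\sigma_{jc}\phi(c|s_j),$$
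which is the original Rademacher complexity when the state distribution is common. Put $\kappa=m$, or $\kappa=2$ if all members of $\Phi$ are hard, and set
$$\mathcal E=\Delta+2\sqrt{2\kappa}\,\mathrm{Rad}(\Phi)+\sqrt{\frac{2\ln(|\mathcal W|/\delta)}{n}} .$$

This is the original bound with two corrections. That statement has $\Delta/2$, whereas Pinsker's inequality gives $\Delta$. It also omits $\sqrt\kappa$, the Euclidean Lipschitz constant of the loss. To see that the omission matters, take two actions, an expert that always plays the first, and all hard maps on a uniform state space much larger than $n$. Then $\mathrm{Rad}(\Phi)\le1/2$, yet a map that is correct only on the sample has error near 2. So the coefficient must be at least 4.

## 5. Theory

The argument has three steps. Lemma 1 converts policy error into value loss. Lemma 2 passes from sampled states to the training tasks. Lemmas 3–6 pass from training tasks to unseen ones, first in general and then for hard abstractions or deterministic experts.

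**Lemma 1.** *Suppose rewards lie in $[0,R_{\max}]$ and $\mu_t$ is the expert's normalized $\gamma$-discounted state occupancy. Then the values at the initial distribution satisfy*
$$V_t^{\pi_t}-V_t^{\phi W}\le\frac{R_{\max}}{2(1-\gamma)^2}\,\mathrm{err}_t(\phi,W).$$

*Proof.* By the performance difference identity (Kakade and Langford, 2002), the left side is $(1-\gamma)^{-1}\mathbb E_{\mu_t}\langle\pi_t(s)-\phi W(s),Q^{\phi W}(s,\cdot)\rangle$. The first vector sums to zero, and the second has entries in $[0,R_{\max}/(1-\gamma)]$. ∎

**Lemma 2.** *With probability at least $1-\delta$, whenever (1) holds,*
$$\hat L(\phi)\le\frac1K\sum_k\mathrm{err}_{t_k}(\phi,W_k)\le\mathcal E.$$

*Proof.* Condition on the tasks and fix a tuple. Replacing $\phi$ by $\phi'$ changes the loss at $s$ by at most $\|\phi(\cdot|s)-\phi'(\cdot|s)\|_1\le\sqrt\kappa\|\phi(\cdot|s)-\phi'(\cdot|s)\|$. Apply (F1), (F2) and a union bound over $\mathcal W$. ∎

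With $K=1$, $m=A$ and the identity abstract policy, Lemma 2 is the corrected theorem of Asadi et al.

### 5.1 Soft abstractions

Fix $t$ and $\phi$, and drop the subscript $t$. Put $\tilde\pi=\pi+1/A$, $\theta_0=0$ and $U_{-1}=U_0=0$. With coordinatewise operations in $\mathbb R^A$, iterate
$$\theta_{l+1}(c)=\theta_l(c)+\frac{\rho_c\big(b(2U_l-U_{l-1})\big)}{6(1+\rho_c(b))},\qquad U_{l+1}=\mathrm{clip}_{[0,1]}\Big(U_l+\frac{\pi-q_{l+1}}{\tilde\pi}\Big),$$
where $W_l=\mathrm{softmax}(\theta_l)$ and $q_l=\phi W_l$. After $R$ rounds, let $\tilde L_t(\phi)=\mathrm{err}_t(\phi,\frac1R\sum_{l=1}^RW_l)$.

**Lemma 3.** $L_t(\phi)\le\tilde L_t(\phi)\le L_t(\phi)+33\ln A/R$.

*Proof.* The first inequality is immediate. For the second, define
$$[U,W]=\mathbb E_\mu\langle U,\phi W\rangle=\sum_cp_c\langle\rho_c(bU),W(c)\rangle,\qquad F(W,U)=\mathbb E_\mu\langle U,\pi\rangle-[U,W].$$
The maximum of $F(W,U)$ over $[0,1]^A$-valued $U$ is $\frac12\mathrm{err}(\phi,W)$. Also define
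$$D(W,W')=6\sum_cp_c(1+\rho_c(b))\,\mathrm{KL}(W(c)\|W'(c)),\qquad N(U)=\tfrac12\mathbb E_\mu\sum_a\tilde\pi_aU_a^2,$$
and $H_l=U_l-U_{l-1}$.

We first claim that
$$[H_l,W_{l+1}-W_l]\le N(H_l)+D(W_{l+1},W_l). \tag{2}$$
The increments of $\theta$ lie in $[-1/6,1/3]$, so each round changes every coordinate of $W_l$ and $q_l$ by a factor of at most $\sqrt e$. If $H_{l,a}(s)\ne0$, then $U_{j,a}(s)>0$ for some $j\in\{l-1,l\}$. The update then forces $q_{j,a}(s)\le2\tilde\pi_a(s)$, and hence $q_{l,a}(s)\le2\sqrt e\,\tilde\pi_a(s)$.

For $w=W_l(c)$ and $w'=W_{l+1}(c)$, Taylor's theorem gives
$$\mathrm{KL}(w'\|w)\ge\sum_a\frac{(w'_a-w_a)^2}{2\max(w_a,w'_a)}\ge\sum_a\frac{(w'_a-w_a)^2}{2\sqrt e\,w_a}.$$
By Young's inequality,
$$\langle H_l(s),w'-w\rangle\le\frac{\sqrt e}{12}\sum_aw_aH_{l,a}(s)^2+6\,\mathrm{KL}(w'\|w).$$
Average over $s\sim\mu$ and $c\sim\phi(\cdot|s)$. The two terms are at most $\frac e3N(H_l)$ and $D(W_{l+1},W_l)$, which proves (2).

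Now take any feasible $W,U$. Expanding the divergences gives
$$[2U_l-U_{l-1},W-W_{l+1}]=D(W,W_l)-D(W,W_{l+1})-D(W_{l+1},W_l).$$
Since $U_{l+1}$ maximizes $F(W_{l+1},\cdot)-N(\cdot-U_l)$,
$$F(W_{l+1},U)-F(W_{l+1},U_{l+1})\le N(U-U_l)-N(U-U_{l+1})-N(H_{l+1}).$$
Finally, $F(W_{l+1},U_{l+1})-F(W,U_{l+1})=[U_{l+1},W-W_{l+1}]$, which equals
$$[2U_l-U_{l-1},W-W_{l+1}]+[H_{l+1},W-W_{l+1}]-[H_l,W-W_l]+[H_l,W_{l+1}-W_l].$$
Combine these relations with (2) and telescope, using $H_0=0$:
$$\sum_{l=1}^R\big(F(W_l,U)-F(W,U_l)\big)\le D(W,W_0)+N(U)+[H_R,W-W_R]\le12\ln A+3 .$$
Choose $W$ optimal, maximize over $U$, and use $2(12\ln A+3)\le33\ln A$. ∎

This computation accesses $\phi$ only through conditional averages. More generally, a *local scheme* with constant $\Lambda\ge1$ computes vectors
$$Y_{l+1}(c)=f\big(Y_l(c),\rho_c(X_l)\big),\qquad X_{l+1}(s)=h_{t,s}\Big(X_l(s),\sum_c\phi(c|s)Y_{l+1}(c)\Big).$$
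Here $Y_0$ is constant, and $X_0$, $f$ and $h_{t,s}$ do not depend on $\phi$. The maps $f$ and $h_{t,s}$ are $\Lambda$-Lipschitz on the arguments that occur, and $\|X_l(s)\|\le\Lambda$. The output $o_t(\phi)$ is the first coordinate of $P(X_R)$.

**Lemma 4.** *For any tasks $t_1,\dots,t_K$ and independent standard Gaussians $g_k$,*
$$\mathbb E\max_{\phi\in\Phi}\sum_kg_k\,o_{t_k}(\phi)\le(2\Lambda)^{2R}\Lambda\sqrt{2KI}.$$

*Proof.* Stack the vectors of the $K$ tasks, so that $\|X_l(s)\|\le\Lambda\sqrt K$. The stacked updates are still $\Lambda$-Lipschitz. Fix $\lambda>0$. For each $\phi$, define penalties by $u_0=v_0=0$ and
$$v_{l+1}(c)=\Lambda\big(v_l(c)+\rho_c(u_l)+\mathrm{KL}(\rho_c)/\lambda\big),\qquad u_{l+1}(s)=\Lambda\Big(u_l(s)+\sum_c\phi(c|s)v_{l+1}(c)\Big).$$
With standard Gaussian vectors $g$ of the appropriate dimensions, put
$$Z_l(s)=\max_\phi\{\langle g,X_l(s)\rangle-u_l(s)\},\quad x_l=\sup_s\mathbb EZ_l(s),\quad y_l=\mathbb E\max_{\phi,c}\{\langle g,Y_l(c)\rangle-v_l(c)\}.$$
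Then $x_0=y_0=0$.

By (F3), replacing $\langle g,Y_{l+1}(c)\rangle$ by $\Lambda\langle g,Y_l(c)\rangle+\Lambda\langle g',\rho_c(X_l)\rangle$, with $g'$ independent, cannot decrease the expected maximum. Therefore
$$y_{l+1}\le\Lambda y_l+\Lambda\,\mathbb E\max_{\phi,c}\{\rho_c(Z_l)-\mathrm{KL}(\rho_c)/\lambda\}.$$
By (F5), Jensen's inequality and (F4), the last expectation is at most
$$\lambda^{-1}\ln P(\mathbb Ee^{\lambda Z_l})\le x_l+\lambda\Lambda^2K/2.$$
Apply (F3) in the same way to $X_{l+1}(s)$, bounding the average over $c$ by a maximum. With $\beta=\lambda\Lambda^2K/2$, we obtain
$$y_{l+1}\le\Lambda(y_l+x_l+\beta),\qquad x_{l+1}\le\Lambda(x_l+y_{l+1}). \tag{3}$$
When (3) holds with equality, $x_l+y_l+\beta$ grows by a factor of at most $4\Lambda^2$ per round. Hence $x_R\le(2\Lambda)^{2R}\beta$.

For each $\phi$, the mean penalties $P(u_l)$ and $\sum_cp_cv_l(c)$ also satisfy (3), with $\beta=I/\lambda$. Consequently
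$$\mathbb E\max_\phi\langle g,P(X_R)\rangle\le x_R+\max_\phi P(u_R)\le(2\Lambda)^{2R}\big(\lambda\Lambda^2K/2+I/\lambda\big).$$
By Jensen's inequality, keeping only the output coordinates cannot increase the left side. Optimize over $\lambda$. ∎

### 5.2 Hard abstractions or deterministic experts

Define
$$\ell_t(\rho)=\min_w\rho\big(b_t\|\pi_t-w\|_1\big),\qquad L_t^\circ(\phi)=\sum_cp_c\,\ell_t(\rho_c),$$
where $w$ ranges over action distributions. Define $L^\circ$ and $\hat L^\circ$ by averaging as before. Convexity gives $L_t\le L_t^\circ$. Equality holds if $\phi$ is hard. It also holds if $\pi_t$ is deterministic, because the loss is then affine in the predicted distribution.

**Lemma 5.** *Let $i$ range over a finite set. Suppose real numbers $h_k(i)$ and Euclidean vectors $x_k(i)$ satisfy $|h_k(i)|\le\|x_k(i)\|$ and $|h_k(i)-h_k(j)|\le\|x_k(i)-x_k(j)\|$. Then, for any real function $r$ and independent standard Gaussian vectors $g_k$,*
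$$\mathbb E\max_ie^{r(i)+\sum_k\sigma_kh_k(i)}\le\mathbb E\max_ie^{r(i)+3\sum_k\langle g_k,x_k(i)\rangle}.$$

*Proof.* By conditioning, it suffices to treat one summand. Let $i$ and $j$ be the maximizers for $\sigma=1$ and $\sigma=-1$. Put $\alpha=e^{r(i)}$, $\beta=e^{r(j)}$, $p=h(i)$ and $q=h(j)$. Then $\alpha e^p\ge\beta e^q$ and $\beta e^{-q}\ge\alpha e^{-p}$.

Some unit vector $u$ satisfies $|\langle u,x\rangle|\ge\|x\|/2$ for each $x\in\{x(i),x(j),x(i)-x(j)\}$. Indeed, these vectors lie in a plane, and each excludes an open set of at most one third of its directions. Three such sets cannot cover the circle.

Put $a=3\,\mathbb E|\langle g,u\rangle|\ge2$, $y=a\langle u,x(i)\rangle$ and $y'=a\langle u,x(j)\rangle$, choosing the sign of $u$ so that $y\ge y'$. Then $|p|\le|y|$, $|q|\le|y'|$ and $p-q\le y-y'$. We claim that
$$\alpha e^p+\beta e^{-q}\le\alpha e^y+\beta e^{-y'}.$$
If $y\ge0\ge y'$, this holds term by term. If $y'\ge0$, then $y-p\ge y'-q\ge0$ and $\alpha e^p\ge\beta e^q\ge\beta e^{-y'}$, so
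$$\alpha(e^y-e^p)\ge\beta e^{-y'}(e^{y'-q}-1)=\beta(e^{-q}-e^{-y'}).$$
The case $y\le0$ follows by exchanging $(\alpha,p,y)$ with $(\beta,-q,-y')$.

On the Gaussian side, select $i$ when $\langle g,u\rangle>0$ and $j$ otherwise. Jensen's inequality on each event shows that the expected maximum is at least $\frac12(\alpha e^y+\beta e^{-y'})$. ∎

From now on, fix $\delta'\in(0,1)$ and put
$$\xi=\frac{I+\ln(e/\delta')}{K}.$$

**Lemma 6.** *Fix $\eta\in(0,1/2]$. With probability at least $1-\delta'$, every $\phi\in\Phi$ satisfies*
$$L^\circ(\phi)\le\hat L^\circ(\phi)+4\eta\big(\hat L^\circ(\phi)+\chi\big)+1152\,B\xi/\eta .$$

*Proof.* We use the standard embedding $\psi(w)=\mathbf 1\{(a,x):x\le w_a\}\in L_2([A]\times[0,1])$. It satisfies $\|\psi(w)\|=1$ and $\|w-w'\|_1=2-2\langle\psi(w),\psi(w')\rangle$. With $z_t(s)=b_t(s)\big(1,\psi(\pi_t(s))\big)$,
$$\ell_t(\rho)=\min_w\big\langle\rho(z_t),(2,-2\psi(w))\big\rangle.$$
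As a function of $\rho(z_t)$, this is $2\sqrt2$-Lipschitz and vanishes at every $z_t(s)$.

Put $u_t(\rho)=\ell_t(\rho)+\rho(|b_t-1|)$. We have
$$\|z_t(s)-z_t(s')\|^2=2(b_t(s)-b_t(s'))^2+b_t(s)b_t(s')\|\pi_t(s)-\pi_t(s')\|_1,$$
so the triangle inequality and $b_t\le B$ give
$$\iint\|z_t(s)-z_t(s')\|^2\,d\rho(s)\,d\rho(s')\le4Bu_t(\rho). \tag{4}$$

Let $\lambda=\eta/(144B)$, and let $\rho$ range over all $\rho_c$ arising from $\Phi$. Fix the tasks and abbreviate $t_k$ to $k$. For a state $s$, define
$$Z(s)=\max_\rho\Big\{\lambda\sum_k\sigma_k\ell_k(\rho)-36\lambda^2\sum_k\rho\big(\|z_k-z_k(s)\|^2\big)-\mathrm{KL}(\rho)\Big\}.$$
Apply Lemma 5 with $x_k(\rho)=2\sqrt2\lambda(\rho(z_k)-z_k(s))$, taking $g_k$ in the finite-dimensional span of these vectors. Then (F5) gives
$$\mathbb E_\sigma e^{Z(s)}\le\int\mathbb E\exp\sum_k\Big(6\sqrt2\lambda\langle g_k,z_k(s')-z_k(s)\rangle-36\lambda^2\|z_k(s')-z_k(s)\|^2\Big)dP(s')\le1 .$$
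By (4) and a second use of (F5),
$$Y:=\max_\rho\Big\{\lambda\sum_k\big(\sigma_k\ell_k(\rho)-\eta u_k(\rho)\big)-2\,\mathrm{KL}(\rho)\Big\}\le\max_\rho\{\rho(Z)-\mathrm{KL}(\rho)\}\le\ln P(e^Z).$$
Thus $\mathbb Ee^Y\le1$.

Now let the tasks be random, and define
$$G=\max_\rho\Big\{\frac\lambda2\sum_k\big(\mathbb E_t\ell_t-\ell_k-\eta\,\mathbb E_tu_t-\eta u_k\big)(\rho)-2\,\mathrm{KL}(\rho)\Big\}.$$
Use Jensen's inequality to replace the means by an independent sample of tasks, and swap the paired tasks at random. This gives $\mathbb Ee^G\le\mathbb Ee^{(Y'+Y'')/2}$, where $Y'$ and $Y''$ are each distributed as $Y$. By Cauchy–Schwarz, $\mathbb Ee^G\le1$.

Hence $G\le\ln(1/\delta')$ with probability at least $1-\delta'$. On this event, averaging over $\rho_c$ with weights $p_c$ gives
$$L^\circ-\hat L^\circ\le\eta(L^\circ+\hat L^\circ+2\chi)+576\,B\xi/\eta.$$
Rearrange, using $\eta\le1/2$. ∎

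### 5.3 The transfer bound

**Theorem 1.** *Each of the following holds with probability at least $1-\delta-\delta'$, simultaneously for all $\phi\in\Phi$ that fit.*

*(a) For arbitrary abstractions and experts, if $\xi<1$, then*
$$L(\phi)\le\mathcal E+\frac{C\ln A\,\ln(AB)}{\ln(1/\xi)} .$$

*(b) If all abstractions are hard or all experts are deterministic, then*
$$L(\phi)\le\mathcal E+C\sqrt{(\mathcal E+\chi)B\xi}+CB\xi .$$

*Proof.* By Lemma 2, we may assume $\hat L(\phi)\le\mathcal E$.

For (a), let $\bar q_l=\frac1R\sum_{j=1}^lq_j$. The iteration of Lemma 3 is a local scheme with output $\tilde L_t(\phi)$, where
$$Y_l=(\theta_l,W_l),\qquad X_l=\big(b\|\pi-\bar q_l\|_1,\ \bar q_l,\ U_l,\ b,\ b(2U_l-U_{l-1})\big).$$
Clipping and softmax are 1-Lipschitz, the denominators satisfy $1+\rho_c(b)\ge1$ and $\tilde\pi_a\ge1/A$, and $\|X_l\|\le CB\sqrt A$. We may therefore take $\Lambda=CAB$, independently of $R$.

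Apply (F1) to the functions $t\mapsto\tilde L_t(\phi)\in[0,2]$, followed by Lemmas 3 and 4. For an absolute constant $C_1$, with probability at least $1-\delta'$,
$$L(\phi)\le\hat L(\phi)+\frac{33\ln A}{R}+(AB)^{C_1R}\sqrt\xi\qquad\text{for all }\phi.$$
Choose $R=\lfloor\ln(1/\xi)/(4C_1\ln(AB))\rfloor$. If this is zero, (a) follows from $L\le2$. Otherwise the middle term has the required order, and the last term is at most $\xi^{1/4}\le4/\ln(1/\xi)$.

For (b), we have $L_t=L_t^\circ$. Apply Lemma 6 with the nonrandom choice $\eta=\min\{1/2,\sqrt{B\xi/(\mathcal E+\chi)}\}$. ∎

Under the conditions of Lemma 1, multiplying either bound by $R_{\max}/(2(1-\gamma)^2)$ bounds the expected value loss of the best abstract policy on an unseen task. The proof uses $\mathcal E$ only as a nonrandom bound on $\hat L$, so any sharper bound for the training tasks can replace it.

## 6. Lower Bounds

In this section the learner sees each training task in full, which corresponds to unlimited demonstrations.

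### 6.1 Soft abstractions

Given $A\ge2$ and $B\ge1$, let $Q=\max\{\lfloor A/2\rfloor,\lfloor2B\rfloor\}$. Then $Q\ge2$ and $Q^4\ge AB$.

**Theorem 2.** *For all integers $h,r,d\ge1$, there are a finite state space and a finite class $\Phi$ with*
$$\ln m\le C(h+dQ^r)\ln(2d)$$
*for which the following holds. For every learner that sees $K\le hQ^{rd}/2$ tasks and returns $\hat\phi\in\Phi$, some task distribution with $b_t\le B$ satisfies*
$$\min_{\phi\in\Phi}L(\phi)=0,\qquad \mathbb EL(\hat\phi)\ge\frac1{Cd^2r}.$$

*Proof.* Index $T=2hQ^{rd}$ tasks by $t=(i,j_1,\dots,j_d)\in[2h]\times(\mathbb Z_Q^r)^d$. For each set $J$ of tasks, we construct $\phi_J$ such that
$$L_t(\phi_J)=0\ \text{ for }t\in J,\qquad L_t(\phi_J)\ge\frac1{Cd^2r}\ \text{ for }t\notin J. \tag{5}$$

This suffices. Take $\Phi=\{\phi_J:|J|=T/2\}$, and draw tasks uniformly from a uniformly random set of size $T/2$. A new task differs from all training tasks with probability at least $1/2$. Given this event and the training tasks, it is uniform on at least $3T/4$ tasks. It then lies outside the learner's set with probability at least $1/3$.

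*Step 1: a reversible program.* Let $\mathbb F$ be a prime field with $d<|\mathbb F|\le2d$. A configuration $v=(x,y,z)$ consists of $d$ arrays $x_1,\dots,x_d\in\mathbb F^{\mathbb Z_Q^r}$, a vector $y\in\mathbb F^{2h}$ and a bit $z$. Let $V$ be the set of configurations. Define $F=(F_i)_{i\le2h}$ by
$$F_i(x)=\sum_{(i,j_1,\dots,j_d)\notin J}x_1(j_1)\cdots x_d(j_d).$$
Let $e_t$ be the tuple of indicator arrays of $j_1,\dots,j_d$, and let $\alpha_k=(-1)^{d-k}\binom dk/d!$. Since $F_i$ is homogeneous of degree $d$, taking its $d$-th finite difference gives, for every $x$,
$$\sum_{k=0}^d\alpha_kF_i(x+ke_t)=F_i(e_t)=\mathbf 1\{t\notin J\}.$$

Write $\mathrm{par}$ for the parity of the representative in $\{0,\dots,|\mathbb F|-1\}$. Consider the program:

1. Set $z\leftarrow z\oplus\mathrm{par}(y_i)$.
2. For $k=0,\dots,d$, set $y\leftarrow y+\alpha_kF(x)$ and then $x\leftarrow x+e_t$.
3. Set $z\leftarrow z\oplus\mathrm{par}(y_i)$.

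If $t\in J$, the final $z$ equals the initial $z$. If $t\notin J$, then $y_i$ increases by one, so at least $|V|/4$ configurations start with $z=0$ and end with $z=1$.

We split the program into permutations $\tau_1,\dots,\tau_M$ of $V$, of two types.

* A *table step* does not depend on $t$.
* A *task step* does not depend on $J$. It preserves the orbits of a fixed action on $V$ of a group $G_l$ of order at most $Q$.

The updates of $y$ are table steps. The updates of $z$ are task steps with a group of order 2. To increment $x_a(j_a)$, translate the array by $j_a$ one digit at a time, increment its entry at 0, and translate back. This takes $2r$ task steps with group $\mathbb Z_Q$ and one table step. After every table step, insert an identity task step with trivial group. In total, $M\le14d^2r$.

*Step 2: states as capacity constraints.* The abstract states are the *nodes* $(l,v)$, for $0\le l\le M$ and $v\in V$, together with one private abstract state for each ground state. A ground state sends all mass not assigned to nodes to its private state. Optimizing the policy at that private state makes the error at $s$ exactly
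$$2\sum_a\Big(\sum_{\text{nodes }u}\phi(u|s)W(a|u)-\pi_t(a|s)\Big)_+, \tag{6}$$
because the remaining mass fits under the expert's unused probabilities.

The runs of the program partition the nodes into paths. Call $(0,v)$ a *source* if $z=0$, and $(M,v)$ a *sink* if $z=1$.

Actions are pairs consisting of a parity and a colour. Step 3 will fix colourings $\omega_l$ of $V$. For consecutive nodes $u=(l-1,v)$ and $u'=(l,\tau_lv)$, define
$$\mathrm{out}(u)=\mathrm{in}(u')=(l\bmod2,\ \omega_l(v)).$$
At the two ends, put $\mathrm{in}(0,v)=(0,1)$ and $\mathrm{out}(M,v)=((M+1)\bmod2,1)$. Let $\mathsf i(u)$ and $\mathsf o(u)$ be the probabilities that $W(u)$ gives to $\mathrm{in}(u)$ and $\mathrm{out}(u)$. We use two kinds of ground state.

* Each node $u$ has a *node state*, which puts mass $1/2$ on $u$. The expert plays $\mathrm{out}(u)$ at a source, $\mathrm{in}(u)$ at a sink, and a uniform choice of the two otherwise. By (6), the errors are respectively $1-\mathsf o(u)$, $1-\mathsf i(u)$ and $1-\mathsf i(u)-\mathsf o(u)$.
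* A *link state* is specified by a step $l$ and a set $O\subseteq V$ on which $\omega_l$ is injective. For each $v\in O$, it puts mass $1/(4|O|)$ on each of $u=(l-1,v)$ and $u'=(l,\tau_lv)$. The expert draws $v$ uniformly from $O$ and plays $\mathrm{in}(u)$, $\mathrm{out}(u)$, $\mathrm{out}(u')$ with probabilities $\frac14,\frac14,\frac12$. Applying (6) to the actions of parity $l$ shows that the error is at least $\frac1{2|O|}\sum_{v\in O}(\mathsf o(u)+\mathsf i(u')-1)_+$.

*Step 3: separating $t$ from $J$.* The abstraction must not depend on $t$, and the task must not depend on $J$. Let $P$ be uniform on the state space $\mathcal S$. At least one of the following cases applies.

Suppose $2Q\le A$. At a task step, let $\omega_l$ number each orbit starting from 1, and create one link state for each $v$, with $O=G_lv$. At a table step, let $\omega_l\equiv1$ and create one link state for each $v$, with $O=\{v\}$. Set $\mu_t=P$. The abstraction does not depend on $t$, because task steps map each orbit onto itself. The expert does not depend on $J$, because every table step and the step after it use only colour 1.

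Suppose instead that $Q\le2B$. Use one colour, and hence two actions. Treat table steps as above. At a task step, create a state for every $v\in V$ and $g\in G_l$, with mass $1/4$ on each of $(l-1,v)$ and $(l,gv)$. For each $v$, task $t$ designates one such state with $gv=\tau_lv$ as the link state for $\{v\}$. The others are *idle*, and there the expert is uniform on the two actions. There are $(2M+1)|V|$ non-idle states, and $|\mathcal S|$ is at most $Q$ times this number. Let $\mu_t$ be uniform on a set of $\min\{|\mathcal S|,2(2M+1)|V|\}$ states containing them. Then $b_t\le Q/2\le B$. Again $\phi_J$ does not depend on $t$, and the task does not depend on $J$.

In both cases $m\le5QM|V|$ and $|V|=2|\mathbb F|^{2h+dQ^r}$, which gives the stated bound on $\ln m$.

*Step 4: proof of (5).* If $t\in J$, no path joins a source to a sink. Play $\mathrm{out}$ on every path that begins at a source, and $\mathrm{in}$ on all other paths. Every term in (6) then vanishes.

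If $t\notin J$, at least $|V|/4$ disjoint paths $u_0,\dots,u_M$ join a source to a sink. For any $W$, each of them satisfies
$$(1-\mathsf o(u_0))+\sum_{l=1}^{M-1}(1-\mathsf i(u_l)-\mathsf o(u_l))+(1-\mathsf i(u_M))+\sum_{l=1}^M(\mathsf o(u_{l-1})+\mathsf i(u_l)-1)=1 .$$
A link state for $O$ occurs $|O|$ times, so each such path contributes at least $1/2$ to the sum of errors over non-idle states. Hence $L_t(\phi_J)\ge1/(16(2M+1))$. ∎

To compare this with Theorem 1(a), fix a small $\epsilon$ and let $m$ be large. Take $d=2$, $r$ of order $1/\epsilon$, and $h\ge Q^r$ of order $\ln m$. Recall that $I\le\ln m$. At constant confidence, the worst-case number of tasks needed to transfer with error $\epsilon$ therefore lies between
$$(AB)^{1/(C\epsilon)}\ln m\qquad\text{and}\qquad(AB)^{C\ln A/\epsilon}\ln m .$$
For each fixed action set, these agree up to the constant in the exponent, uniformly in $B$.

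Alternatively, take $A=2$ and $B=h=r=1$. Then $2^{d-1}$ tasks leave an error of order at least $d^{-2}$, while $\ln m=O(d\ln 2d)$. So no polynomial in $\ln m$ and $1/\epsilon$ suffices.

The requirement $\hat\phi\in\Phi$ matters, since a much larger abstraction can avoid the barrier. Let $\phi^{(k)}$ report $k$ independent draws from $\phi(\cdot|s)$. It has $m^k$ abstract states and information at most $kI$. Averaging $W$ over the draws gives $L^\circ_t(\phi^{(k)})\le L_t(\phi)+\sqrt{A/k}$. For fixed $k$, Lemmas 2 and 6 then give $L(\phi^{(k)})\le\mathcal E+\sqrt{A/k}+C\sqrt{kB\xi}$ for all $\phi$ that fit, with probability at least $1-\delta-\delta'$.

### 6.2 Hard abstractions

**Theorem 3.** *Let $m\ge4$ and $B,K,m'\ge1$ be integers, let $\alpha\in[0,1]$, and put $\zeta=\min\{1,B\ln m/(4K)\}$. Consider any learner that returns an abstraction $\hat\phi$ with at most $m'$ abstract states. There is a task distribution with two actions, deterministic experts and $b_t\le B$, together with a hard $m$-state abstraction $\theta$, such that*
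$$L(\theta)\le\alpha,\qquad\mathbb EL(\hat\phi)\ge L(\theta)+\tfrac1{10}\max\{\sqrt{\alpha\zeta},\zeta\}.$$

*Proof.* Put $p=\max\{\alpha,\zeta\}$ and $\beta=\sqrt{\zeta/p}$. Take $B$ regions of $N$ states each, with $P$ uniform and $m'/N\le0.06\beta^2$. Draw the values $\theta(s)$ independently and uniformly from $[m]$.

A task selects a uniformly random region, and $\mu_t$ is uniform on it. With probability $1-p$, its expert always plays $+1$. Otherwise the task is *active*. It draws uniform signs $y_1,\dots,y_m$ and plays $a(s)=y_{\theta(s)}\nu_s$ in its region, where the $\nu_s$ are independent signs of mean $\beta$. It plays $+1$ elsewhere. The abstract policy $c\mapsto y_c$ shows that $L(\theta)\le p(1-\beta)\le\alpha$.

Reveal to the learner which training tasks are active, along with their signs $y$. Given all the data, the values $\theta(s)$ remain independent. Each active task on the region of $s$ carries at most $\beta^2$ nats about $\theta(s)$, so the total information is at most $Kp\beta^2/B\le\frac14\ln m$. By Fano's inequality, the largest posterior probability $w_s$ of a value of $\theta(s)$ satisfies $\mathbb Ew_s\le\frac14+\frac{\ln2}{\ln m}\le\frac34$. For $s'\ne s$, the posterior probability that $\theta(s)=\theta(s')$ is at most $w_s$.

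Consider a new active task, and define $p_c,\rho_c$ from $\hat\phi$ and the uniform distribution on its region. Its error is $1-\sum_cp_c|\rho_c(a)|$. Draw $c$ with probability $p_c$, and draw $s,s'$ independently from $\rho_c$. Then $s$ is uniform on the region whatever the data, and $\Pr(s=s')\le m'/N$. By Cauchy–Schwarz,
$$\Big(\mathbb E\sum_cp_c|\rho_c(a)|\Big)^2\le\mathbb E\,a(s)a(s')\le\frac{m'}N+\frac34\beta^2\le(0.9\beta)^2.$$
Thus $\mathbb EL(\hat\phi)\ge p(1-0.9\beta)$ on average over $\theta$, and hence for some $\theta$. Finally, $p\beta=\max\{\sqrt{\alpha\zeta},\zeta\}$. ∎

At constant confidence, Theorem 1(b) is therefore optimal up to constants at every error level when the state distribution is common. For general $B$, it is optimal at constant error level.

## 7. Conclusion and Future Work

We extended the generalization theorem of Asadi et al. from the training task to unseen tasks. The complexity of the class determines how many demonstrations suffice, while the information retained by the abstraction determines how many tasks suffice. In the worst case, that number of tasks is exponential in $1/\epsilon$ for soft abstractions with stochastic experts. It becomes polynomial as soon as either source of randomness is removed.

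Three questions remain open. For a growing action set, our exponents differ by a factor of $\ln A$. Our exponential law is sharp for large $m$, and we have not determined the rate for fixed $m$ as $\epsilon\to0$. Finally, like the original theorem, ours guarantees that a good abstract policy exists. It does not show that Q-learning finds one.
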